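\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}[1]{[\![#1]\!]}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{Differentially Private Momentum Methods:\\ Basic Composition Suffices for Near-Optimal Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex empirical risk minimization under pure differential privacy when every iterate is public. Gradient methods with independent Laplace noise lose accuracy here, because privacy losses add up over the iterations. Even with the best division of the budget, Nesterov's method misses the minimax error by a factor $\sqrt{\kappa}$, where $\kappa$ is the condition number. We show that this loss can be avoided. Our algorithm keeps several momentum vectors and resets them to fresh noise at dyadic intervals. The privacy of its whole trajectory follows from the Laplace mechanism and basic composition alone. For smooth strongly convex objectives, it attains the minimax error up to a power of $\log\kappa$ with $\tilde{\mathcal O}(\kappa^{2/3})$ gradient evaluations. For nonsmooth convex and strongly convex objectives, it also attains the minimax rates up to logarithmic factors. Finally, we prove that in the nonsmooth strongly convex case every method based on independently perturbed gradients and basic composition is polynomially worse, whatever its update rule and its division of the budget.
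\end{abstract}

\section{Introduction}\label{sec:intro}

Consider an analyst who wants to minimize an empirical risk defined by the data of another party. The analyst names points, and the data holder returns noisy information about the gradients at those points. Every iterate is then public. This is an attractive way to obtain differential privacy \cite{DR14}: the data holder only has to bound the influence of one record on a gradient, and need not verify convexity or trust the analyst.

For approximate differential privacy, this approach attains the optimal error \cite{BST14}, because the privacy loss of $T$ releases grows like $\sqrt T$. For pure $\epsilon$-differential privacy, the loss grows like $T$. Noisy gradient methods are therefore regarded as suboptimal in the pure setting; see, for example, the recent discussion in \cite{Lowy26}. Better rates have been obtained by other means, such as objective perturbation \cite{CMS11}, Gibbs sampling \cite{BST14,GTU22}, perturbation of accurately computed minimizers \cite{ALD21,Lowy26}, and randomization of the output of an approximately private method \cite{LWMW25}. All of these keep the optimization process secret.

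Kuru, Birbil, G\"urb\"uzbalaban and Y{\i}ld{\i}r{\i}m \cite{KBGY22} asked how much can be gained, with public iterates and Laplace noise, from momentum and from an uneven division of the budget. Their setting has $n$ records, gradients with $L_1$ sensitivity $S_1$, and a $\mu$-strongly convex, $L$-smooth objective on $\RR^d$. They optimized the noise schedule of Nesterov's accelerated gradient method (NAG). With stepsize $1/L$ and $\kappa=L/\mu$, the noise term of their bound is of order
\begin{equation}\label{eq:R}
\sqrt{\kappa}\,\mathcal R,\qquad\text{where}\qquad \mathcal R:=\frac{dS_1^2}{\mu n^2\epsilon^2}.
\end{equation}
The quantity $\mathcal R$ corresponds to spending the whole budget on a \emph{single} gradient, and no private algorithm has error of smaller order. The factor $\sqrt\kappa$ looks like the unavoidable price of sharing the budget among the $\sqrt{\kappa}$ iterations that a first-order method needs.

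There is also a large literature on noise that is correlated across iterations. It starts from the binary tree mechanism \cite{DNPR10,CSS11} and includes private follow-the-regularized-leader methods, with and without momentum \cite{ST13,KMSTTX21,DMRST22}. For Lipschitz convex losses, the privacy term in the bound of \cite{KMSTTX21} is the square root of the optimal one. Better rates are known when each individual loss is smooth, by privatizing gradient differences \cite{ZTC22,CGT24}, but these bounds grow polynomially with the smoothness constant. The authors of \cite{CDPGST24} prove that correlated Gaussian noise improves stochastic gradient descent for linear regression. To our knowledge, no method with public iterates was known to attain the optimal pure privacy rates for ill-conditioned or nonsmooth problems.

\smallskip
\textbf{Contributions:} We show that the Laplace mechanism and basic composition are enough to attain these rates, up to logarithmic factors. Our algorithm, differentially private dyadic momentum (DP-DM), evaluates gradients only at public points. Each message of the data holder is a linear combination of these gradients plus Laplace noise, and the budgets of the messages sum to at most $\epsilon$.

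Our first result concerns the setting of \cite{KBGY22}. A multi-stage version of DP-DM attains the error
\[
\mathcal O\big(\mathcal R\,\log^{9}(2\kappa)\big)
\]
with $\mathcal O(\kappa^{2/3}\log(2\kappa))$ gradient evaluations per stage and logarithmically many stages (Theorem~\ref{thm:smooth}). Thus, an entire public optimization run costs only polylogarithmically more than one private gradient. The iteration count is independent of the dimension, and it has a better order in $\kappa$ than that of gradient descent without noise.

Our second result removes smoothness. For Euclidean Lipschitz losses, the same algorithm attains the minimax rates $(d/n\epsilon)^2$ in the strongly convex case and $d/(n\epsilon)$ in the convex case, up to logarithmic factors (Theorem~\ref{thm:nonsmooth}).

Our third result shows that correlation is necessary. On a nonsmooth strongly convex problem, \emph{every} method that splits the budget among independently perturbed gradients has error $\Omega(d/n\epsilon)$, for $n\epsilon$ between $d$ and nearly $d^{3/2}$ (Theorem~\ref{thm:lower}). This is the square root of the optimal rate. The bound allows any update rule, any number of iterations, subsampling, and an adaptive division of the budget. We also verify that the factor $\sqrt\kappa$ in \eqref{eq:R} is real for NAG and for the heavy ball method (HB), under every noise schedule (Proposition~\ref{prop:hbnag}).

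We use several known ideas. Summing momentum vectors with different memories was proposed in \cite{LSZG19}. Resetting a velocity to fresh noise is the basis of Hamiltonian Monte Carlo \cite{DKPR87}, and Hamiltonian dynamics with resets are known to accelerate optimization \cite{FW25,WSFMWW26}. Balancing colored noise against friction with memory is standard in molecular dynamics \cite{CBP09}. We evaluate gradients at random intermediate times, as in the randomized midpoint method \cite{SL19}, which gives partial acceleration for sampling \cite{ACZ25}. We compare the algorithm with a diffusion through Girsanov's theorem, as in \cite{Dal17}, and we use a time reversal in the spirit of Burke's theorem \cite{OY01}. The stages follow the pattern of \cite{AFGO19,KBGY22}.

The new observation is that dyadic resets have two descriptions. One is a binary tree mechanism, which gives privacy. The other is a dynamical system that preserves a Gibbs measure, which prevents the noise from accumulating. The tree structure that hides a data record also absorbs the discretization error.

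\section{Preliminaries}\label{sec:prelim}

Given records $y_1,\dots,y_n\in\mathcal Y$, we consider the problem
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d}F(x),\qquad F(x)=\frac1n\sum_{i=1}^nf(x;y_i),
\end{equation}
with minimizer $x^*$ and optimal value $F^*$. The Euclidean norm is $\norm{\cdot}$. The class of $\mu$-strongly convex functions with $L$-Lipschitz gradient is $\mathcal S_{\mu,L}(\RR^d)$. For a nondifferentiable convex loss, $\nabla f(x;y)$ denotes a fixed measurable choice of subgradient, and $\nabla F$ is the average of these choices. The distribution $\mathrm{Laplace}(b)$ has density $e^{-|z|/b}/(2b)$. Appendix~\ref{app:known} recalls differential privacy and the known results that we use.

\begin{asmp}[Bounded $L_1$ sensitivity]\label{asmp:sens}
For all $x\in\RR^d$ and $y,y'\in\mathcal Y$, we have $\norm{\nabla f(x;y)-\nabla f(x;y')}_1\le S_1$.
\end{asmp}

Under this assumption, a combination $\sum_sc_s\nabla F(z_s)$ of gradients at public points has $L_1$ sensitivity at most $(S_1/n)\sum_s|c_s|$. The usual methods release one gradient at a time.

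\begin{defn}\label{defn:indep}
An independent-noise method runs for finitely many iterations. At iteration $t$, it chooses a point $z_t$ and a scale $b_t>0$, using its own randomness and the earlier answers. It receives $\nabla F(z_t)+\eta_t$, where $\eta_t$ has fresh independent $\mathrm{Laplace}(b_t)$ components. The scales must always satisfy
\begin{equation}\label{eq:budget}
\sum_t\frac{S_1}{nb_t}\le\epsilon .
\end{equation}
The output is any randomized function of the transcript.
\end{defn}

Our benchmark is the following standard lower bound (compare \cite{HT10}). It uses the loss
\begin{equation}\label{eq:quad}
f(x;y)=\frac\mu2\norm x^2-\ip yx,\qquad \norm y_1\le S_1/2,
\end{equation}
which satisfies Assumption~\ref{asmp:sens} and belongs to $\mathcal S_{\mu,L}(\RR^d)$ for every $L\ge\mu$.

\begin{prop}\label{prop:minimax}
Let $\epsilon\le1$ and $n\epsilon\ge 2d$. For the loss \eqref{eq:quad}, every $\epsilon$-differentially private algorithm has expected error at least $\mathcal R/70$ on some dataset.
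\end{prop}
\begin{proof}
Let $l=\lceil1/\epsilon\rceil$ and draw $v$ uniformly from $\{\pm1\}^d$. For each $i$, take $l$ records equal to $v_iS_1/2$ times the $i$th unit vector, and fill the dataset with zeros. The error of $x$ is $\norm{\mu x-\bar y}^2/(2\mu)$, where $\bar y$ is the mean record. Flipping $v_i$ changes output probabilities by a factor of at most $e^{l\epsilon}\le e^2$. Hence $v_ix_i\le0$ with probability at least $1/(1+e^2)$. Each such coordinate contributes at least $(lS_1/2n)^2/(2\mu)$ to the error.
\end{proof}

\section{Differentially Private Dyadic Momentum Algorithm}\label{sec:alg}

The parameters of DP-DM are a stepsize $\alpha>0$, a noise level $\sigma>0$, and integers $J,M\ge1$. We put
\[
N=2^J,\qquad m=J+1,\qquad T=MN .
\]
For $0\le j\le J$, a \emph{block of level $j$} is a subset of $\{0,\dots,T-1\}$ of the form $\{i2^j,\dots,(i+1)2^j-1\}$. We write $B_j(t)$ for the block of level $j$ that contains $t$.

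Our noise has to contain a Laplace component for privacy, and it has to be nearly Gaussian for accuracy. The next lemma provides both properties. Its proof, in Appendix~\ref{app:noise}, gives the density of $U$ explicitly.

\begin{lem}\label{lem:noise}
Let $k=2\sqrt m$. There is a symmetric random variable $U$ with finite variance such that, for an independent $\eta\sim\mathrm{Laplace}(1/k)$, the law $\nu$ of $\eta+U$ satisfies $\KL(\nu\,\|\,\mathcal N(0,1))\le2/N$.
\end{lem}

For every block $B$, let $\zeta_B\in\RR^d$ have independent components with law $\nu$. Let $u_t$ be uniform on $[0,1]$ and let $\xi_t\sim\mathcal N(0,I_d)$. All these variables are independent. Given a public point $x_{\mathrm{in}}$, the algorithm sets $x_0=z_{-1}=x_{\mathrm{in}}+\sigma\xi_{-1}$ and $g_{-1}=\nabla F(z_{-1})$. For $t=0,\dots,T-1$, its update rule is
\begin{equation}\label{eq:update}
\begin{split}
p_t^j&=\sigma\zeta_{B_j(t)}-\alpha\sum_{s\in B_j(t),\,s<t}g_s,\qquad j=0,\dots,J,\\
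x_{t+1}&=x_t+\sum_{j=0}^Jp_t^j-\frac{m\alpha}2\,g_{t-1},\\
z_t&=(1-u_t)x_t+u_tx_{t+1}+\sigma\sqrt{mu_t(1-u_t)}\;\xi_t,\qquad g_t=\nabla F(z_t).
\end{split}
\end{equation}
The output is $\bar x=\frac1T\sum_{t=0}^{T-1}x_t$. In words, $p^j$ is a heavy ball momentum vector without damping, which is reset to fresh noise every $2^j$ iterations. The iterate moves by the sum of these vectors and a short gradient step.

To see the tree mechanism, let $a=(a_t)$ be a sequence of vectors and write $a_B=\sum_{s\in B}a_s$. A block $B$ of level $j<J$ is a \emph{right half} if it is the second half of a block of level $j+1$. In that case, $B^-$ denotes the first half. Define
\[
w_B(a)=\begin{cases}(J-j)\,a_{B^-},&\text{if $B$ is a right half of level $j$},\\0,&\text{otherwise.}\end{cases}
\]
The set $\{s\in B_j(t):s<t\}$ is the disjoint union of the sets $B_i(t)^-$ over those $i<j$ for which $B_i(t)$ is a right half. Each such $i$ occurs for $J-i$ values of $j$. Therefore,
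\begin{equation}\label{eq:tree}
\sum_{j=0}^J\ \sum_{s\in B_j(t),\,s<t}a_s=\sum_{j=0}^Jw_{B_j(t)}(a).
\end{equation}

\begin{prop}\label{prop:privacy}
Suppose that Assumption~\ref{asmp:sens} holds and
\begin{equation}\label{eq:sigma}
\sigma=\frac{m^{5/2}\,\alpha\,T\,S_1}{n\epsilon}.
\end{equation}
Then the sequence of all points $x_t$ and $z_t$ is a post-processing of at most $2T$ adaptively composed Laplace mechanisms, whose budgets sum to at most $\epsilon$. In particular, it is $\epsilon$-differentially private.
\end{prop}
\begin{proof}
For a block $B$ whose first element is $t$, define the message
\[
r_B=\sigma\zeta_B-\alpha w_B(g)-\frac{m\alpha}2\,g_{t-1}\mathbf 1\{B=\{t\}\}.
\]
By \eqref{eq:tree}, we have $x_{t+1}=x_t+\sum_jr_{B_j(t)}$. The message $r_B$ involves only gradients at points $z_s$ with $s<t$. These points are functions of earlier messages and of data-independent randomness. By Lemma~\ref{lem:noise}, $r_B$ is the output of a Laplace mechanism with scale $\sigma/k$, to which independent noise is added afterwards.

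At level $j<J$ there are $T/2^{j+1}$ right halves. Hence the absolute values of the coefficients of the gradients, summed over all messages, equal
\[
\alpha\sum_{j<J}\frac T{2^{j+1}}(J-j)2^j+\frac{m\alpha T}2=\frac{m(m+1)}4\,\alpha T\le\frac{m^2\alpha T}2 .
\]
By Theorem~\ref{thm:dp}, the total privacy loss is at most $\frac k\sigma\cdot\frac{S_1}n\cdot\frac{m^2\alpha T}2=\epsilon$.
\end{proof}

\begin{rem}\label{rem:public}
The proof uses neither convexity nor the rule for choosing $z_t$. It remains valid if the analyst chooses the query points arbitrarily from the earlier messages. Moreover, the increments $x_{t+1}-x_t$ are an invertible triangular linear function of $g_{-1},\dots,g_{T-2}$, plus data-independent noise. Publishing them is therefore the same as publishing these gradients with additive noise that is correlated in time.
\end{rem}

\subsection{Analysis of DP-DM}\label{sec:analysis}

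To treat smooth and nonsmooth objectives together, we allow random gradient estimates $g_t=g(z_t,\omega_t)$ in \eqref{eq:update}. Here $\omega_{-1},\omega_0,\dots$ are fresh independent copies of a random variable $\omega$.

\begin{asmp}\label{asmp:grad}
We have $F\in\mathcal S_{\mu,L'}(\RR^d)$ for some finite $L'$. There are constants $L\ge\mu$ and $\Gamma\ge0$ such that, for all $x,z\in\RR^d$,
\[
\EE\, g(z,\omega)=\nabla F(z),\qquad \EE\norm{g(z,\omega)-\nabla F(x)}^2\le L^2\norm{z-x}^2+\Gamma^2 .
\]
\end{asmp}

The value of $L'$ does not enter any bound. If $F\in\mathcal S_{\mu,L}(\RR^d)$ and the gradients are exact, the assumption holds with $\Gamma=0$. We write $\kappa=L/\mu$ and $E_0=F(x_{\mathrm{in}})-F^*$.

We first outline the argument. The algorithm is close to a process that preserves the Gibbs measure
\[
\pi_\tau(dx)\propto e^{-F(x)/\tau}dx,\qquad\tau=\sigma^2/\alpha .
\]
One therefore expects an error of order $d\tau$. With the noise level \eqref{eq:sigma}, the temperature $\tau$ is proportional to $\alpha T^2$, up to logarithms. A momentum method needs $\alpha T^2$ to be of order $1/\mu$, \emph{however small the stepsize is}. So $d\tau$ is of order $\mathcal R$, up to logarithms, and we are free to decrease the stepsize until the discretization error is harmless. The proof does not need a mixing time. It bounds the relative entropy of the whole run with respect to a stationary run, deduces that gradient sums over blocks are small, and then applies convexity.

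We begin by interpolating the iterates. Let $v_t=x_{t+1}-x_t$, let $W_t^\circ$ be independent standard Brownian bridges in $\RR^d$, and set
\[
X(t+s)=x_t+sv_t+\sqrt m\,\sigma W_t^\circ(s),\qquad0\le s\le1 .
\]
We may take $z_t=X(t+u_t)$, since this does not change the law of the algorithm. Define
\[
\bar g_t=\int_0^1\nabla F(X(t+s))\,ds,\qquad e_t=g_t-\bar g_t .
\]
We move the errors $e_t$ into the reset values. For blocks $B$ of level at least one, and for $j\ge1$, put
\begin{equation}\label{eq:shadow}
\chi_B=\sigma\zeta_B-\alpha w_B(e),\qquad\hat p_t^j=\chi_{B_j(t)}-\alpha\sum_{s\in B_j(t),\,s<t}\bar g_s,\qquad V_t=\sum_{j=1}^J\hat p_t^j .
\end{equation}
Applying \eqref{eq:tree} to the sequence $e$ gives $\sum_{j=0}^Jp_t^j=\sigma\zeta_{\{t\}}+V_t-\alpha w_{\{t\}}(e)$. Hence
\begin{equation}\label{eq:pathP}
X(t+s)=x_t+s(V_t-a_t)+Z_t(s),
\end{equation}
where
\[
a_t=\alpha w_{\{t\}}(e)+\frac{m\alpha}2g_{t-1},\qquad Z_t(s)=s\sigma\zeta_{\{t\}}+\sqrt m\,\sigma W_t^\circ(s).
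\]
Next, let
\begin{equation}\label{eq:theta}
\theta_t(s)=\frac{m\alpha}2\nabla F(X(t+s))-a_t,\qquad\hat Z_t(s)=Z_t(s)+\int_0^s\theta_t(r)\,dr .
\end{equation}
Then \eqref{eq:pathP} takes the form of a Langevin equation,
\begin{equation}\label{eq:pathQ}
X(t+s)=x_t+sV_t+\hat Z_t(s)-\frac{m\alpha}2\int_0^s\nabla F(X(t+r))\,dr .
\end{equation}
Finally, for level zero we set $\chi_{\{t\}}=\hat p_t^0=\hat Z_t(1)$, and for every block we set
\begin{equation}\label{eq:q}
q_B=\chi_B-\alpha\bar g_B .
\end{equation}
Thus, $\chi_B$ is the momentum that enters at the start of $B$, and $q_B$ is the momentum that is discarded at its end.

A run is determined by the following coordinates, in this order. First come $x_0$ and $\omega_{-1}$. Then, for each $t$, come the vectors $\chi_B$ of the blocks of level at least one that start at $t$, the path $Z_t$, and the pair $(u_t,\omega_t)$. Let $\PP$ be their law under the algorithm. Unmarked expectations refer to $\PP$. All the vectors above have finite second moments, since $\nabla F$ is Lipschitz and $T$ is finite.

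We define a reference law $\QQ$ for the same coordinates. Let $\mathsf G$ be the law of the path $s\mapsto s\sigma\xi+\sqrt m\,\sigma W^\circ(s)$, where $\xi\sim\mathcal N(0,I_d)$ is independent of the bridge $W^\circ$. Under $\QQ$, we draw $x_0$ from $\pi_\tau$. Given all earlier coordinates, each $\chi_B$ of level at least one has law $\mathcal N(0,\sigma^2I_d)$, and $Z_t$ is drawn so that $\hat Z_t$ has law $\mathsf G$. This is well defined: given the earlier coordinates, $Z_t\mapsto\hat Z_t$ is a bijection, because \eqref{eq:pathQ} has a unique solution. The variables $u_t$ and $\omega_t$ are drawn as under $\PP$.

The analysis rests on three propositions, which are proved in Appendices~\ref{app:ref}--\ref{app:sums}.

\begin{prop}\label{prop:ref}
Under $\QQ$, the vectors $\chi_B$ of all blocks are independent with law $\mathcal N(0,\sigma^2I_d)$. The same is true of the vectors $q_B$.
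\end{prop}

For a sequence of random vectors $(c_t)_{0\le t<T}$, define the norm $\avg{c_t}=\big(\frac1T\sum_t\EE\norm{c_t}^2\big)^{1/2}$. Let
\[
\mathcal H=\KL(\PP\,\|\,\QQ),\qquad\Delta^2=\avg{v_t}^2+m\sigma^2d,\qquad\mathcal E=L^2\Delta^2+\Gamma^2 .
\]

\begin{prop}\label{prop:entropy}
Under Assumption~\ref{asmp:grad}, we have $\displaystyle\mathcal H\le\frac{E_0}\tau+4mMd+\frac{2m^3T\alpha^2\mathcal E}{\sigma^2}$.
\end{prop}

\begin{prop}\label{prop:sums}
Let $\Sigma_t=\alpha\sum_{s\in B_J(t),\,s\le t}\bar g_s$, and let $\Lambda^2=C_0\,\sigma^2(\mathcal H/M+m^4d)$ with $C_0=6000$. Then each of $\Delta$, $\avg{\Sigma_t}$ and $\avg{\alpha\bar g_{B_J(t)}}$ is at most $\Lambda$.
\end{prop}

The last two propositions bound $\mathcal H$ and $\Delta$ in terms of each other. For a small stepsize, they can be solved for $\Lambda$. This leads to our main error bound, which is proved in Appendix~\ref{app:main}.

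\begin{thm}\label{thm:stage}
There is an absolute constant $C$ with the following property. Suppose that Assumption~\ref{asmp:grad} holds, and that DP-DM is run with
\begin{equation}\label{eq:params}
N\ge30\,m\,\kappa^{2/3},\qquad\alpha=\frac1{\mu N^2}.
\end{equation}
Then, for every $\sigma>0$ and $M\ge1$,
\[
\EE F(\bar x)-F^*\le C\left(\frac{E_0}M+m^4d\,\frac{\sigma^2}\alpha+\frac{m^3\Gamma^2}{\mu N}\right).
\]
For the noise level \eqref{eq:sigma}, the middle term in the parentheses equals $M^2m^9\mathcal R$.
\end{thm}

Note that the privacy term depends on $N$ only through $m=1+\log_2N$. Taking more and shorter steps is almost free, although every step is published.

\section{Multi-stage DP-DM}\label{sec:multi}

Fix the absolute constant $M=\lceil8C\rceil$. The multi-stage algorithm runs DP-DM $K$ times with the parameters \eqref{eq:params}. Each stage starts from the output of the preceding one. Stage $i$ uses the noise level \eqref{eq:sigma} for the budget
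\[
\epsilon_i=2^{i-K-1}\epsilon,\qquad i=1,\dots,K .
\]
This is the cube root rule of \cite{KBGY22}, applied to stages that contract the error by the factor $1/8$. The budgets sum to less than $\epsilon$, so the points of all stages are jointly $\epsilon$-differentially private.

Let $E_i$ be the expected error after stage $i$. Conditioning on the starting point of the stage, Theorem~\ref{thm:stage} gives
\[
E_i\le\frac{E_{i-1}}8+CM^2m^9\,4^{K+1-i}\,\mathcal R+\frac{Cm^3\Gamma^2}{\mu N}.
\]
Since $\sum_i8^{i-K}4^{K+1-i}\le8$, we obtain
\begin{equation}\label{eq:multi}
E_K\le8^{-K}E_0+8CM^2m^9\,\mathcal R+\frac{2Cm^3\Gamma^2}{\mu N}.
\end{equation}

\subsection{Smooth objectives}

\begin{thm}\label{thm:smooth}
Let $F\in\mathcal S_{\mu,L}(\RR^d)$ and suppose that Assumption~\ref{asmp:sens} holds. For every $\epsilon>0$ and $K\ge1$, multi-stage DP-DM with the smallest $N$ allowed by \eqref{eq:params} uses $\mathcal O(K\kappa^{2/3}\log(2\kappa))$ evaluations of $\nabla F$. The sequence of all its iterates and query points is $\epsilon$-differentially private, and its output $\hat x$ satisfies
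\[
\EE F(\hat x)-F^*\le8^{-K}E_0+\mathcal O\!\left(\frac{dS_1^2}{\mu n^2\epsilon^2}\,\log^9(2\kappa)\right).
\]
The hidden constants are absolute.
\end{thm}
\begin{proof}
We have $N=\mathcal O(\kappa^{2/3}\log(2\kappa))$ and $m=\mathcal O(\log(2\kappa))$. Apply \eqref{eq:multi} with $\Gamma=0$.
\end{proof}

\begin{rem}
By Proposition~\ref{prop:minimax}, the second term is optimal up to the logarithmic factor, even among algorithms that publish only their output. It does not grow with $K$, so the number of stages need not be tuned to $E_0$. Only the average $F$ has to be convex and smooth.
\end{rem}

\subsection{Nonsmooth objectives}

Let each $h(\cdot;y)$ be convex and $G$-Lipschitz on $\RR^d$ in the Euclidean norm, and let $H$ be the average of these losses over the dataset. We consider
\begin{equation}\label{eq:nonsmooth}
f(x;y)=h(x;y)+\frac\mu2\norm x^2,\qquad S_1=2G\sqrt d,\qquad\rho=\frac{n\epsilon}d .
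\end{equation}
Assumption~\ref{asmp:sens} holds with this $S_1$, and $\mathcal R=4G^2/(\mu\rho^2)$. We combine DP-DM with randomized smoothing \cite{DBW12}, which only shifts the query points by data-independent noise.

\begin{thm}\label{thm:nonsmooth}
Let $\rho\ge2$. Multi-stage DP-DM attains the following bounds with $\mathcal O(\rho^2\log\rho)$ subgradient evaluations of the objective, while the sequence of all its iterates and query points is $\epsilon$-differentially private.
\begin{enumerate}
\item[(i)] For the loss \eqref{eq:nonsmooth}, $\displaystyle\ \EE F(\hat x)-F^*=\mathcal O\!\left(\frac{G^2d^2}{\mu n^2\epsilon^2}\log^9\rho\right)$.
\item[(ii)] For a closed convex set $\mathcal X$ of diameter $D$, the projected output $\hat x\in\mathcal X$ satisfies
\[
\EE H(\hat x)-\min_{\mathcal X}H=\mathcal O\!\left(\frac{GDd}{n\epsilon}\log^{9/2}\rho\right).
\]
\end{enumerate}
\end{thm}
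\begin{proof}
(i) Let $\delta=G/(\mu\rho^2\sqrt d)$ and $\omega\sim\mathcal N(0,I_d)$. Put $F_\delta(x)=\EE F(x+\delta\omega)$ and $g(z,\omega)=\nabla F(z+\delta\omega)$. Privacy follows from Remark~\ref{rem:public}.

Up to a constant, $F_\delta$ is the sum of $\frac\mu2\norm x^2$ and a convex $G$-Lipschitz function with Lipschitz gradient. Hence $F_\delta(0)-\min F_\delta\le G^2/(2\mu)$. We also have
\[
0\le F_\delta-F\le G\delta\sqrt d+\frac{\mu\delta^2d}2\le\frac{2G^2}{\mu\rho^2}.
\]
Moreover, $\EE g(z,\omega)=\nabla F_\delta(z)$ and
\[
\EE\norm{g(z,\omega)-\nabla F_\delta(x)}^2\le3\big(4G^2+\mu^2\delta^2d+\mu^2\norm{z-x}^2\big).
\]
So $F_\delta$ satisfies Assumption~\ref{asmp:grad} with $L=2\mu$ and $\Gamma^2=15G^2$. Start at $0$, let $K=\lceil\log_2\rho\rceil$, and let $N$ be the smallest power of two that is at least $\max\{\rho^2,512\}$. Then \eqref{eq:params} holds, and the claim follows from \eqref{eq:multi} for $F_\delta$.

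(ii) Translate so that $0\in\mathcal X$. Apply (i) to the $2G$-Lipschitz losses $h(x;y)+G\,\mathrm{dist}(x,\mathcal X)$, with $\mu=G\log^{9/2}\rho/(D\rho)$. Let $F$ be the resulting objective, $x$ the output, and $\hat x$ the projection of $x$ onto $\mathcal X$. Then $H(\hat x)\le F(x)$ and $F^*\le\min_{\mathcal X}H+\mu D^2/2$.
\end{proof}

For $\epsilon\le1$, both rates match the lower bounds of \cite[Section 5]{BST14} up to the logarithmic factors.

\section{Limits of Independent Noise}\label{sec:lower}

We now show that the bounds of Section~\ref{sec:multi} cannot be obtained by tuning the usual methods.

\subsection{HB and NAG with an arbitrary noise schedule}

The private HB method is $x_{t+1}=x_t-\alpha(\nabla F(x_t)+\eta_t)+\beta(x_t-x_{t-1})$. The private NAG method evaluates the gradient at $x_t+\beta(x_t-x_{t-1})$ instead. For $0\le\beta<1$, both need $\alpha\le4/L$ to be stable on $\mathcal S_{\mu,L}(\RR^d)$. The following result is proved in Appendix~\ref{app:hbnag}.

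\begin{prop}\label{prop:hbnag}
Let $\kappa\ge4$, $0<\alpha\le4/L$ and $0\le\beta<1$. Run private HB or NAG on the loss \eqref{eq:quad} from $x_0=x_{-1}=0$. For every $T$ and all fixed scales $b_0,\dots,b_{T-1}$ that satisfy \eqref{eq:budget},
\[
\EE F(x_T)-F^*\ge\min\left\{\frac{E_0}4,\ \frac{\sqrt\kappa}{23}\,\mathcal R\right\}.
\]
\end{prop}

The initial error $E_0$ can be $S_1^2/(8\mu)$ for every $n$. Hence the order \eqref{eq:R} obtained in \cite{KBGY22} is the best possible for these two methods.

\subsection{Arbitrary update rules}

For nonsmooth losses, we can rule out all independent-noise methods. The hard instance is a maximum of random linear functions. Functions of this type are common in oracle lower bounds, and they are used in \cite{MN25} to bound the running time of methods with private oracles. Here the running time is unrestricted. The proof is in Appendix~\ref{app:lower}.

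\begin{thm}\label{thm:lower}
Let $d\ge2$ and $1\le\rho\le\frac1{64}\sqrt{d/\ln d}$. There is a loss of the form \eqref{eq:nonsmooth} such that the output $\hat x$ of every independent-noise method satisfies, on some dataset,
\[
\EE F(\hat x)-F^*\ge\frac1{512}\cdot\frac{G^2d}{\mu n\epsilon}.
\]
\end{thm}

In units of $G^2/\mu$, the error is thus $\Omega(1/\rho)$ with independent noise and $\tilde{\mathcal O}(1/\rho^2)$ with DP-DM, under the same composition theorem.

\begin{rem}
Subsampling does not help. All records of the hard dataset are equal, so every mini-batch gradient equals the full gradient. With sampling fraction $q$, the amplified privacy loss charged in \cite{KBGY22} is $\ln(1-q+qe^{S_1/(qnb_t)})$. By Jensen's inequality, this is at least $S_1/(nb_t)$, so \eqref{eq:budget} still holds.
\end{rem}

\section{Conclusions}

We showed that publishing every iterate and accounting for privacy by basic composition cost only logarithmic factors in convex optimization under pure differential privacy. The polynomial losses of the usual methods come from perturbing each gradient separately. They disappear when the budget is divided among time scales and each time scale has its own momentum vector.

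Our results concern rates. The absolute constants are large, we did not optimize the logarithmic factors, and we make no claim about performance at practical problem sizes. Two questions remain open. The first is whether the error of Theorem~\ref{thm:smooth} can be reached with $\tilde{\mathcal O}(\sqrt\kappa)$ public gradient evaluations. The second is whether the factor $\sqrt\kappa$ in Proposition~\ref{prop:hbnag} is necessary for all independent-noise methods on smooth problems in high dimension.

\appendix
\section{Definitions and Known Results}\label{app:known}

\begin{defn}
A randomized algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr[\mathcal A(Y)\in O]\le e^\epsilon\Pr[\mathcal A(Y')\in O]$ for all measurable sets $O$ and all datasets $Y,Y'\in\mathcal Y^n$ that differ in one record. The $L_1$ sensitivity of a function $\varphi$ of the dataset is the supremum of $\norm{\varphi(Y)-\varphi(Y')}_1$ over such pairs.
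\end{defn}

\begin{thm}[Laplace mechanism and basic composition \cite{DR14}]\label{thm:dp}
Adding independent $\mathrm{Laplace}(b)$ noise to each component of a function with $L_1$ sensitivity $S$ is $(S/b)$-differentially private. If the $i$th of a sequence of mechanisms is $\epsilon_i$-differentially private for every value of the earlier outputs, then the joint output is $(\sum_i\epsilon_i)$-differentially private. Post-processing preserves this guarantee.
\end{thm}

\begin{thm}[Relative entropy \cite{DE97}]\label{thm:kl}
The relative entropy $\KL(P\|Q)=\EE_P\ln(dP/dQ)$ is nonnegative and convex in $P$, and it does not increase on passing to marginals. For a sequence of coordinates, it is the sum of the $P$-expected relative entropies of the successive conditional laws (chain rule). Whenever $\EE_P\varphi$ is defined,
\begin{equation}\label{eq:DV}
\EE_P\varphi\le\KL(P\|Q)+\ln\EE_Qe^\varphi .
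\end{equation}
\end{thm}

In the next two theorems, $W$ is a Brownian motion in $\RR^d$ on $[0,1]$ with covariance $c\,sI_d$ at time $s$, and $\mathsf W$ is its law.

\begin{thm}[Girsanov {\cite[Sections 3.5 and 5.3]{KS91}}]\label{thm:girsanov}
Let $\vartheta(s,z)$ be continuous, and Lipschitz in $z$ uniformly in $s$. The law of the solution of $dZ=\vartheta(s,Z)\,ds+dW$, $Z(0)=0$, has the following density with respect to $\mathsf W$:
\[
\exp\left(\frac1c\int_0^1\ip{\vartheta(s,Z(s))}{dZ(s)}-\frac1{2c}\int_0^1\norm{\vartheta(s,Z(s))}^2ds\right).
\]
\end{thm}

\begin{thm}[Reversibility {\cite[Chapter 4]{Pav14}}]\label{thm:rev}
Let $F\in\mathcal S_{\mu,L'}(\RR^d)$. Let $X$ solve $dX=-\frac c{2\tau}\nabla F(X)\,ds+dW$, with $X(0)\sim\pi_\tau$ independent of $W$. Then $(X(1-s))_{0\le s\le1}$ has the same law as $(X(s))_{0\le s\le1}$.
\end{thm}

This theorem is usually stated for infinitely differentiable $F$. The form above follows by mollification. Indeed, the mollified functions and their gradients converge uniformly, so the Gibbs measures converge in total variation, and the paths converge by Gronwall's inequality.

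\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\begin{proof}
Let $\phi$ be the standard normal density and $l$ the $\mathrm{Laplace}(1/k)$ density. Put
\[
\psi(z)=\phi(z)-k^{-2}\phi''(z)=\Big(1+\frac{1-z^2}{k^2}\Big)\phi(z).
\]
The Fourier transform of $l$ at frequency $w$ is $(1+w^2/k^2)^{-1}$, so $l*\psi=\phi$. Let $\psi_+$ and $\psi_-$ be the positive and negative parts of $\psi$, and let $\delta=\int\psi_-$. We let $U$ have density $\psi_+/(1+\delta)$. Then $\nu$ has density $(\phi+\delta\tilde\nu)/(1+\delta)$, where $\tilde\nu=l*\psi_-/\delta$.

The probability density $\tilde\nu$ is bounded by $k/2$ and has second moment $2k^{-2}+\delta^{-1}\int z^2\psi_-$. By convexity of relative entropy,
\[
\KL(\nu\|\phi)\le\delta\,\KL(\tilde\nu\|\phi)\le\delta\Big(\ln\frac k2+\frac12\ln(2\pi)+\frac1{k^2}\Big)+\frac12\int z^2\psi_- .
\]
Since $k\ge2$, the expression in parentheses is at most $k^2/2$. Also, $\psi_-(z)\le k^{-2}z^2\phi(z)\mathbf 1\{|z|>k\}$. Therefore,
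\[
\KL(\nu\|\phi)\le\int z^2\psi_-\le\frac{e^{-k^2/4}}{k^2}\int z^4e^{z^2/4}\phi(z)\,dz=\frac{12\sqrt2}{k^2}\,e^{-m}\le\frac2N .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ref}}\label{app:ref}

\begin{proof}
The claim about the vectors $\chi_B$ holds by construction. Let $\mathbf q_t$ be the family of vectors $q_B$ of the blocks that end before iteration $t$. We prove the following by induction on $t$: under $\QQ$, the point $x_t$, the vectors $\hat p_t^0,\dots,\hat p_t^J$ and the members of $\mathbf q_t$ are independent, $x_t$ has law $\pi_\tau$, and all the others have law $\mathcal N(0,\sigma^2I_d)$. This holds for $t=0$.

Assume that it holds for $t$. Put $R=\sum_{j=0}^J\hat p_t^j$ and $D^j=\hat p_t^j-R/m$. Then $R\sim\mathcal N(0,m\sigma^2I_d)$, and $R$ is independent of $\mathbf D=(D^0,\dots,D^J)$. The bridge $\hat Z_t(s)-s\hat Z_t(1)$ is independent of $\hat p^0_t=\hat Z_t(1)$ and of the earlier coordinates. Hence
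\[
W(s):=sV_t+\hat Z_t(s)=sR+\big(\hat Z_t(s)-s\hat Z_t(1)\big)
\]
is a Brownian motion with covariance $m\sigma^2sI_d$, and $x_t$, $W$, $\mathbf D$ and $\mathbf q_t$ are independent.

Since $m\alpha/2=m\sigma^2/(2\tau)$, equation \eqref{eq:pathQ} shows that $X(t+\cdot)$ is the stationary diffusion of Theorem~\ref{thm:rev}. It is a function of $(x_t,W)$, so it is independent of $(\mathbf D,\mathbf q_t)$. Setting $s=1$ in \eqref{eq:pathQ} gives
\[
R=x_{t+1}-x_t+\frac{m\alpha}2\bar g_t .
\]
Let $R'=R-m\alpha\bar g_t$. Reversing the path exchanges $x_t$ and $x_{t+1}$ and leaves $\bar g_t$ unchanged. It therefore maps $(x_t,R)$ to $(x_{t+1},-R')$. By Theorem~\ref{thm:rev} and the symmetry of the Gaussian law, $(x_{t+1},R',\mathbf D,\mathbf q_t)$ has the same law as $(x_t,R,\mathbf D,\mathbf q_t)$.

Now $\hat p_t^j-\alpha\bar g_t=D^j+R'/m$. So $x_{t+1}$, these $m$ vectors, and $\mathbf q_t$ have the required product law. If $B_j(t)$ continues after $t$, the $j$th vector is $\hat p_{t+1}^j$. Otherwise it is $q_{B_j(t)}$, and $\hat p_{t+1}^j$ is a fresh Gaussian vector. This completes the induction. The same step at $t=T-1$, where all current blocks end, proves the proposition.
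\end{proof}

\subsection{Proof of Proposition~\ref{prop:entropy}}\label{app:entropy}

The next lemma handles a single iteration. Let $\vartheta$ be as in Theorem~\ref{thm:girsanov}. For a continuous path $Z$ with $Z(0)=0$, write $\theta(s)=\vartheta(s,Z(s))$ and $\Theta(s)=\int_0^s\theta$. The maps $Z\mapsto Z\pm\Theta$ are bijections. Let $\mathsf G_\pm$ be the law of $Z$ under which $Z\pm\Theta$ has law $\mathsf G$.

\begin{lem}\label{lem:step}
For every law $\mathsf P$ of the path $Z$,
\[
\KL(\mathsf P\|\mathsf G_+)\le2\,\KL(\mathsf P\|\mathsf G)+\frac1{\sigma^2}\,\EE_{\mathsf P}\int_0^1\norm{\theta(s)}^2ds .
\]
\end{lem}
\begin{proof}
We may assume that the right-hand side is finite. Let $\mathsf W$ be the Wiener measure with $c=m\sigma^2$, and let $\mathsf W_\pm$ be the law of $Z$ under which $Z\pm\Theta$ has law $\mathsf W$. The laws $\mathsf G$ and $\mathsf W$ differ only in the variance of the endpoint. Hence
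\[
\frac{d\mathsf G}{d\mathsf W}=\varphi(Z(1)),\qquad\frac{d\mathsf G_\pm}{d\mathsf W_\pm}=\varphi(Z(1)\pm\Theta(1)),\qquad\varphi(z)=m^{d/2}\exp\Big(-\frac{1-1/m}{2\sigma^2}\norm z^2\Big).
\]
Theorem~\ref{thm:girsanov}, with drift $\mp\vartheta$, gives $d\mathsf W_\pm/d\mathsf W$. When we add the logarithms for the two signs, the stochastic integrals cancel, and so do the terms $\ip{Z(1)}{\Theta(1)}$:
\[
\ln\frac{d\mathsf G_+}{d\mathsf G}+\ln\frac{d\mathsf G_-}{d\mathsf G}=-\frac1{m\sigma^2}\int_0^1\norm\theta^2-\frac{1-1/m}{\sigma^2}\norm{\Theta(1)}^2\ge-\frac1{\sigma^2}\int_0^1\norm\theta^2 .
\]
It follows that
\[
\ln\frac{d\mathsf P}{d\mathsf G_+}+\ln\frac{d\mathsf P}{d\mathsf G_-}\le2\ln\frac{d\mathsf P}{d\mathsf G}+\frac1{\sigma^2}\int_0^1\norm\theta^2 .
\]
Take expectations under $\mathsf P$ and use $\KL(\mathsf P\|\mathsf G_-)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
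We apply the chain rule. The variables $u_t$ and $\omega_t$ contribute nothing.

\emph{The initial point.} By convexity, Young's inequality and Assumption~\ref{asmp:grad},
\[
\EE F(x_0)-F(x_{\mathrm{in}})\le\EE\ip{\nabla F(x_0)-\nabla F(x_{\mathrm{in}})}{x_0-x_{\mathrm{in}}}\le\frac{\sigma^2d}{2\alpha}+\frac\alpha2(L^2\sigma^2d+\Gamma^2)\le\frac{\tau d}2+\frac{\alpha\mathcal E}2 .
\]
Strong convexity gives $\int e^{-(F-F^*)/\tau}\le(2\pi\tau/\mu)^{d/2}$. The differential entropy of $x_0$ is $\frac d2\ln(2\pi e\sigma^2)$. Here, as in Theorem~\ref{thm:stage}, the stepsize is $\alpha=1/(\mu N^2)$, so $\tau/(\mu\sigma^2)=N^2$. Therefore,
\begin{equation}\label{eq:init}
\KL\big(\mathcal N(x_{\mathrm{in}},\sigma^2I_d)\,\|\,\pi_\tau\big)\le\frac{E_0}\tau+d\ln N+\frac{\alpha^2\mathcal E}{2\sigma^2}.
\end{equation}

\emph{The resets and the paths.} Let $B$ have level at least one. The vector $w_B(e)$ is determined by earlier coordinates, and $\zeta_B$ has mean zero. By Lemma~\ref{lem:noise}, the conditional relative entropy of $\chi_B$ is at most $2d/N+\alpha^2\norm{w_B(e)}^2/(2\sigma^2)$. There are fewer than $T$ such blocks.

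For $Z_t$, we use Lemma~\ref{lem:step} with $\vartheta(s,z)=\frac{m\alpha}2\nabla F(x_t+s(V_t-a_t)+z)-a_t$. The conditional law of $Z_t$ under $\QQ$ is $\mathsf G_+$. Its conditional law under $\PP$ differs from $\mathsf G$ only in the endpoint, so its relative entropy with respect to $\mathsf G$ is at most $2d/N$. By \eqref{eq:theta},
\[
\norm{\theta_t(s)}^2\le2\alpha^2\norm{w_{\{t\}}(e)}^2+\frac{m^2\alpha^2}2\norm{\nabla F(X(t+s))-g_{t-1}}^2 .
\]
The resets and the paths therefore contribute at most
\begin{equation}\label{eq:rest}
6Md+\frac{2\alpha^2}{\sigma^2}\sum_B\EE\norm{w_B(e)}^2+\frac{m^2\alpha^2}{2\sigma^2}\sum_t\int_0^1\EE\norm{\nabla F(X(t+s))-g_{t-1}}^2ds,
\end{equation}
where the first sum runs over the blocks of all levels.

\emph{The gradient errors.} Put $\Delta_t^2=\EE\norm{v_t}^2+m\sigma^2d$ and $\mathcal E_t=L^2\Delta_t^2+\Gamma^2$ for $t\ge0$, and put $\mathcal E_{-1}=\Gamma^2$. Then $\sum_{t=0}^{T-1}\mathcal E_{t-1}\le\sum_{t=0}^{T-1}\mathcal E_t=T\mathcal E$. Under $\PP$, the bridge $W_t^\circ$ is independent of $v_t$. So for $0\le s\le1$,
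\begin{equation}\label{eq:osc}
\EE\norm{X(t+s)-x_t}^2\le\Delta_t^2,\qquad\EE\norm{X(t+s)-x_{t+1}}^2\le\Delta_t^2 .
\end{equation}
Assumption~\ref{asmp:grad} and Jensen's inequality now give
\begin{equation}\label{eq:graderr}
\begin{gathered}
\EE\norm{\nabla F(X(t+s))-\nabla F(x_t)}^2\le\mathcal E_t,\\
\EE\norm{g_t-\nabla F(x_t)}^2\le\mathcal E_t,\qquad\EE\norm{g_{t-1}-\nabla F(x_t)}^2\le\mathcal E_{t-1}.
\end{gathered}
\end{equation}
Hence the last sum in \eqref{eq:rest} is at most $4T\mathcal E$.

The vector $\bar g_t$ is the conditional mean of $g_t$ given all coordinates before $(u_t,\omega_t)$. So the errors $e_t$ are orthogonal, and $\EE\norm{e_t}^2\le\EE\norm{g_t-\nabla F(x_t)}^2\le\mathcal E_t$. The sets $B^-$ of a given level are disjoint, which gives
\[
\sum_B\EE\norm{w_B(e)}^2\le\sum_{j<J}(J-j)^2\,T\mathcal E\le\frac{m^3}3T\mathcal E .
\]
We add \eqref{eq:init} and \eqref{eq:rest}. Since $m\ge2$, we have $\ln N+6M\le4mM$ and $\frac12+\frac23m^3+2m^2\le2m^3$. The claim follows.
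\end{proof}

\subsection{Proof of Proposition~\ref{prop:sums}}\label{app:sums}

\begin{proof}
There are $T/2^j=M2^{J-j}$ blocks of level $j$. For $q\sim\mathcal N(0,\sigma^2I_d)$, we have $\EE e^{\norm q^2/(4\sigma^2)}=2^{d/2}\le e^d$. We apply \eqref{eq:DV} to the sum of $\norm{q_B}^2/(4\sigma^2)$ over the blocks of level $j$, and then to the same sum for $\chi_B$. By Proposition~\ref{prop:ref}, both $\avg{q_{B_j(t)}}$ and $\avg{\chi_{B_j(t)}}$ are at most
\[
\lambda_j:=2\sigma\Big(2^{(j-J)/2}\sqrt{\mathcal H/M}+\sqrt d\Big).
\]
By \eqref{eq:q}, it follows that $\avg{\alpha\bar g_{B_j(t)}}\le2\lambda_j$.

Let $\ell_t^j=\alpha\bar g_{B_j(t)^-}$ if $B_j(t)$ is a right half, and $\ell_t^j=0$ otherwise. Then $\avg{\ell_t^j}\le2\lambda_j$ as well. From \eqref{eq:shadow}, \eqref{eq:pathQ} and the decomposition leading to \eqref{eq:tree}, we get
\[
v_t=\sum_{j=0}^J\chi_{B_j(t)}-\sum_{j<J}(J-j)\ell_t^j-\frac m2\alpha\bar g_t,\qquad\Sigma_t=\alpha\bar g_t+\sum_{j<J}\ell_t^j .
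\]
By the triangle inequality, each of $\avg{v_t}$, $\avg{\Sigma_t}$ and $\avg{\alpha\bar g_{B_J(t)}}$ is at most
\[
3\sum_{j=0}^J(J-j+1)\lambda_j\le6\sigma\Big(12\sqrt{\mathcal H/M}+m^2\sqrt d\Big).
\]
Here we used $\sum_{i\ge0}(i+1)2^{-i/2}<12$. The square of the right-hand side is at most $5220\,\sigma^2(\mathcal H/M+m^4d)$. After adding $m\sigma^2d$, it is still at most $\Lambda^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stage}}\label{app:main}

\begin{proof}
\emph{Step 1: a bound on $\Lambda$.} Since $\Delta$ is finite, Proposition~\ref{prop:entropy} shows that $\mathcal H$ and $\Lambda$ are finite. Propositions~\ref{prop:entropy} and~\ref{prop:sums}, with $4m\le m^4$, give
\[
\Lambda^2\le C_0\Big(\frac{\alpha E_0}M+2m^4d\sigma^2+2m^3N\alpha^2(L^2\Lambda^2+\Gamma^2)\Big).
\]
By \eqref{eq:params}, the coefficient of $\Lambda^2$ on the right is $2C_0m^3\kappa^2/N^3\le1/2$. Therefore,
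\begin{equation}\label{eq:Lambda}
\frac{\Lambda^2}\alpha\le4C_0\Big(\frac{E_0}M+m^4d\,\frac{\sigma^2}\alpha+\frac{m^3\Gamma^2}{\mu N}\Big).
\end{equation}

\emph{Step 2: summation by parts.} Let $D=\avg{x_t-x^*}$ and $A=\frac1T\sum_t\EE\ip{\bar g_t}{x_t-x^*}$. For a block $B$ of level $J$, let $x_B^+$ be the iterate with index $\max B+1$. For $t\in B$, we have $x_t=x_B^+-\sum_{s\in B,\,s\ge t}v_s$. Hence
\[
\alpha\sum_{t\in B}\ip{\bar g_t}{x_t-x^*}=\ip{\alpha\bar g_B}{x_B^+-x^*}-\sum_{t\in B}\ip{\Sigma_t}{v_t}.
\]
We also have $\norm{x_B^+-x_t}^2\le N\sum_{s\in B}\norm{v_s}^2$, so $\avg{x_{B_J(t)}^+-x^*}\le D+N\Lambda$. We sum over the blocks of level $J$ and divide by $T$. The Cauchy--Schwarz inequality and Proposition~\ref{prop:sums} give
\[
\alpha A\le\frac\Lambda N(D+N\Lambda)+\Lambda^2\le\frac{D^2}{4N^2}+3\Lambda^2 .
\]
Since $\alpha N^2=1/\mu$, this means that
\begin{equation}\label{eq:A}
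A\le\frac\mu4D^2+\frac{3\Lambda^2}\alpha .
\end{equation}

\emph{Step 3: convexity.} Write $X=X(t+s)$. We have
\[
F(X)-F^*+\frac\mu2\norm{X-x^*}^2\le\ip{\nabla F(X)}{X-x^*},\qquad F(x_t)\le F(X)+\ip{\nabla F(x_t)}{x_t-X}.
\]
We add these inequalities and use $\norm{X-x^*}^2\ge\frac12\norm{x_t-x^*}^2-\norm{X-x_t}^2$ to obtain
\[
F(x_t)-F^*+\frac\mu4\norm{x_t-x^*}^2\le\ip{\nabla F(X)}{x_t-x^*}+\ip{\nabla F(X)-\nabla F(x_t)}{X-x_t}+\frac\mu2\norm{X-x_t}^2 .
\]
Now we integrate over $s$, average over $t$ and take expectations. By Jensen's and Young's inequalities, together with \eqref{eq:osc} and \eqref{eq:graderr},
\[
\EE F(\bar x)-F^*+\frac\mu4D^2\le A+\frac{\alpha\mathcal E}2+\frac{\Delta^2}{2\alpha}+\frac{\mu\Delta^2}2\le A+\frac{3\Lambda^2}{2\alpha}+\frac{\alpha\Gamma^2}2 .
\]
The last step uses $\alpha\mu\le\alpha L=\kappa/N^2\le1$. With \eqref{eq:A}, we conclude that
\[
\EE F(\bar x)-F^*\le\frac{9\Lambda^2}{2\alpha}+\frac{\Gamma^2}{2\mu N^2}.
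\]
By \eqref{eq:Lambda}, the theorem holds with $C=19C_0$. Finally, \eqref{eq:sigma} and $\alpha T^2=M^2/\mu$ give $d\sigma^2/\alpha=M^2m^5\mathcal R$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hbnag}}\label{app:hbnag}

\begin{proof}
Let $a=\alpha\mu\le4/\kappa\le1$. Since $\nabla F(x)=\mu x-\bar y$, NAG coincides with HB with momentum parameter $(1-a)\beta$. So it is enough to treat HB. We have $x_T=\sum_{i=1}^Tc_i(\bar y-\eta_{T-i})$, where $c_0=0$, $c_1=\alpha$, and the differences $\delta_i=c_i-c_{i-1}$ satisfy $\delta_{i+1}-\beta\delta_i+ac_i=0$. Multiplying this equation by $\delta_{i+1}+\delta_i$ gives
\[
\mathcal V_{i+1}-\mathcal V_i=-\frac{1-\beta}2(\delta_{i+1}+\delta_i)^2\le0,\qquad\text{where}\quad\mathcal V_i=\frac{1+\beta}2\delta_i^2+ac_ic_{i-1}.
\]
Hence $\alpha^2\ge\mathcal V_1\ge\mathcal V_i\ge\frac12\delta_i^2-ac_i\delta_i+ac_i^2\ge\frac a2c_i^2$. It follows that $|c_i|\le\sqrt{2a}/\mu$ for all $i$.

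With $c=\sum_{i=1}^Tc_i$, the expected error equals
\[
(1-\mu c)^2E_0+\mu d\sum_{i=1}^Tc_i^2b_{T-i}^2 .
\]
If $\mu c\le1/2$, this is at least $E_0/4$. Otherwise, H\"older's inequality and \eqref{eq:budget} give
\[
\sum_ic_i^2b_{T-i}^2\ge\frac{\big(\sum_i|c_i|^{2/3}\big)^3}{\big(\sum_t1/b_t\big)^2}\ge\frac{c^3}{\max_i|c_i|}\cdot\frac{S_1^2}{n^2\epsilon^2}\ge\frac{S_1^2}{8\sqrt{2a}\,\mu^2n^2\epsilon^2}.
\]
The error is then at least $\mathcal R/(8\sqrt{2a})\ge\sqrt\kappa\,\mathcal R/23$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
By scaling, we may take $G=\mu=1$. The constraint \eqref{eq:budget} becomes $\sum_t1/b_t\le\rho\sqrt d/2$.

\emph{The instance.} A record is a matrix $A\in\{\pm1\}^{d\times d}$ with rows $A_i$, and $h(x;A)=\max_i\ip{A_i}x/\sqrt d$. The subgradient is $A_i/\sqrt d$ for the smallest maximizing index $i$. Let $\gamma=1/(8\sqrt\rho)\le1/8$. Since $\rho\le\rho^2\le d/(4096\ln d)$, we have
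\begin{equation}\label{eq:gamma}
d^{-1/2}\le\sqrt{2\ln d/d}\le\gamma/4 .
\end{equation}
Draw $v$ uniformly from $\{\pm1\}^d$. Given $v$, let the entries $A_{il}$ be independent with means $\gamma v_l$. The dataset consists of $n$ copies of $A$. After subtracting the known vector $z_t$, the answer to query $t$ is $A_{i_t}/\sqrt d+\eta_t$, where $i_t$ is the maximizing index.

\emph{More informative answers.} Call query $t$ \emph{sharp} if $1/b_t\ge\sqrt{\ln d}$. The two Laplace laws with scale $b_t$ and centers $\pm1/\sqrt d$ have total variation distance
\[
p_t=1-e^{-1/(b_t\sqrt d)}\le\frac1{b_t\sqrt d}.
\]
So they share a common mixture component of weight $1-p_t$. We answer a sharp query by revealing $i_t$ and, independently with probability $p_t$, each entry of the row $A_{i_t}$. The original answer can be simulated from this information: draw the unrevealed components from the common part, and the revealed ones from the remaining part. We leave the other answers unchanged. Let $P$ be the joint law of $v$, $A$ and the transcript, which includes the output $\hat x$.

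\emph{The information about $v$.} For $\gamma'\in\{0,\gamma,2\gamma\}$, let $Q_{\gamma'}$ be the law of the following experiment with the same method. The entries of $A$ have means $\gamma'v_l$. Each sharp query is answered with a fresh uniformly random index in place of $i_t$. Every other answer is $\eta_t$ alone.

In the chain rule for $\KL(P\|Q_\gamma)$, a sharp query contributes $\ln d$. A shift by $a$ of the $\mathrm{Laplace}(b)$ law has relative entropy $|a|/b+e^{-|a|/b}-1\le a^2/(2b^2)$, so any other query contributes at most $1/(2b_t^2)$. In both cases, the contribution is at most $\sqrt{\ln d}/b_t$. Hence
\[
\KL(P\|Q_\gamma)\le\frac\rho2\sqrt{d\ln d}.
\]

From now on, we restrict all laws to $v$ and the transcript, which preserves this bound. Let $O$ be the set of positions revealed by sharp queries. Then
\[
\frac{dQ_{\gamma'}}{dQ_0}=\prod_{(i,l)\in O}(1+\gamma'v_lA_{il}).
\]
For $\gamma\le1/4$, we have $(1\pm\gamma)^2\le(1\pm2\gamma)e^{2\gamma^2}$. Therefore,
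\[
\ln\frac{dP}{dQ_0}+\ln\frac{dP}{dQ_{2\gamma}}\le2\ln\frac{dP}{dQ_\gamma}+2\gamma^2|O| .
\]
Moreover, $\EE_P|O|\le\EE_P\sum_tdp_t\le\rho d/2$. Taking expectations and dropping $\KL(P\|Q_{2\gamma})\ge0$, we get
\[
\KL(P\|Q_0)\le\rho\sqrt{d\ln d}+\gamma^2\rho d\le\frac d{32}.
\]

\emph{The error.} Let $r^2=\EE_P\norm{\hat x}^2$. We may assume that $r$ is finite, since otherwise the expected error is infinite. Under $Q_0$, the vector $v$ is independent of $\hat x$, so $\EE_{Q_0}\exp(-\lambda\ip v{\hat x}-\lambda^2\norm{\hat x}^2/2)\le1$ for all $\lambda>0$. Applying \eqref{eq:DV} and optimizing over $\lambda$ gives
\[
-\EE_P\ip v{\hat x}\le r\sqrt{2\,\KL(P\|Q_0)}\le\frac{r\sqrt d}4 .
\]
The average row $\bar A$ satisfies $\EE\norm{\bar A-\gamma v}^2\le1$ and $h(x;A)\ge\ip{\bar A}x/\sqrt d$. With \eqref{eq:gamma}, we obtain
\[
\EE F(\hat x)\ge-r\Big(\frac\gamma4+\frac1{\sqrt d}\Big)+\frac{r^2}2\ge-\frac{\gamma^2}8 .
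\]
On the other hand, each $\ip{A_i}v/d$ is an average of $d$ independent signs with mean $\gamma$. By Hoeffding's lemma, the expected minimum of these $d$ averages is at least $\gamma-\sqrt{2\ln d/d}\ge3\gamma/4$. Hence
\[
\EE F^*\le\EE F\big(-\gamma v/\sqrt d\big)\le-\frac{3\gamma^2}4+\frac{\gamma^2}2=-\frac{\gamma^2}4 .
\]
The error averaged over the datasets is thus at least $\gamma^2/8=1/(512\rho)$, and some dataset attains this bound.
\end{proof}

\end{document}
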